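\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\allowdisplaybreaks

\title{A Short Proof of the Convergence Bound of the Muon Optimizer\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Muon optimizer moves along an orthogonalized average of past stochastic gradients. Nagashima and Iiduka bounded its expected gradient norm on smooth nonconvex problems for arbitrary learning rates and batch sizes, with and without Nesterov momentum. Their proof, like later analyses, follows the error between the momentum and the full gradient through the iterations. We prove their theorem without estimating the norm of this error. We write down one scalar inequality for a single past gradient and average it with the momentum weights. This gives both parts of the theorem at once, with the same assumptions and constants. The argument applies unchanged when the momentum is replaced by any convex combination of past gradients with deterministic weights.
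\end{abstract}

\section{Introduction}
\subsection{Background}
Most parameters of a deep neural network are arranged in matrices. Muon \citep{jordan} uses this structure: it forms a moving average of mini-batch gradients and steps along the nearest matrix with orthonormal columns. The step is a nonlinear function of old and new gradients, so its expectation need not be a descent direction. A convergence proof has to account for both the noise in these gradients and their age.

Guarantees for smooth nonconvex objectives were given by \citet{li}, \citet{kovalev}, \citet{pethick}, and \citet{shen}. Our subject is the main theorem of \citet[Theorem 3.1]{nagashima}, an explicit bound that allows every schedule of learning rates and batch sizes and covers both forms of momentum. Later work treats H\"older smoothness, heavy-tailed noise, and inexact orthogonalization \citep{iiduka,choudhury,peng}.

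\subsection{Motivation}
The usual analysis follows the plan that \citet{cutkosky} used for normalized stochastic gradient descent. Let $\bm{W}_t$ be the iterate and $\bm{C}_t$ the matrix to be orthogonalized. One lemma bounds the decrease of the objective $f$ in terms of the \emph{tracking error} $\bm{C}_t-\nabla f(\bm{W}_t)$, and another bounds the norm of that error. Table \ref{table:1} lists four proofs of this kind.

\begin{table}[ht]
\centering
\caption{Treatment of momentum in (1) \citet[Theorem 2.1]{li}, (2) \citet[Theorem 3.1]{nagashima}, (3) \citet[Theorem 3.4]{choudhury}, (4) \citet[Section 3]{peng}, and this paper. ``Schedules'' refers to the learning rate and batch size within a run.}
\label{table:1}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llp{6cm}p{4.6cm}}
\toprule
Proof & Schedules & Momentum & Nesterov momentum\\
\midrule
(1) & Constant & Error recursion, unrolled; orthogonality of the noise terms & Not covered\\
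(2) & Arbitrary & Recursion for the expected norm of the error, solved by induction & Second error bound and second summation\\
(3) & Constant & Error recursion, unrolled; martingale inequalities & Recursion for the Nesterov direction\\
(4) & Constant & Expansion of the error; bounds on its initialization, noise, and drift parts & Interpolation parameter\\
\midrule
Here & Arbitrary & Average of one scalar inequality & Choice of weights\\
\bottomrule
\end{tabular}
\end{table}

Proofs (1), (3), and (4) exploit cancellation between noise terms. This improves the dependence on the momentum parameter, an improvement that the theorem considered here does not assert. Proof (2) omits that step and is the simplest earlier proof of the theorem that we know. It still needs the duality of the spectral and nuclear norms, a two-sided comparison of the nuclear and Frobenius norms, an error recursion and its solution, and a separate estimate for Nesterov momentum. We show that most of this can be dispensed with.

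\subsection{Contribution}
\textbf{A proof by averaging one inequality:}
Lemma \ref{lem:1} bounds the current gradient norm using any \emph{one} past mini-batch gradient. Its only uncontrolled term is linear in that gradient. After averaging with the momentum weights, this term is nonpositive by the definition of the Muon step, and the remaining terms are those of Theorem \ref{thm:1}. No tracking-error lemma or error recursion is needed, and the two variants of Muon share one calculation. The matrix theory is reduced to one singular value decomposition, with no duality, nuclear-norm triangle inequality, or formula for the orthogonalized momentum. The entire proof is Section \ref{sec:proof}.

\textbf{Relation to earlier ideas:}
The theorem is due to \citet{nagashima}, and we keep their use of the descent lemma and telescoping. Comparing the computed direction with the best direction for the full gradient is standard for stochastic Frank--Wolfe methods \citep{reddi,mokhtari}, which \citet{pethick} and \citet{sfyraki} connected to Muon. \citet{mitliagkas} related momentum to a geometric distribution of gradient delays. Expanding the momentum and comparing old gradients with the current one occurs in \citet{bernstein} and \citet{defossez}, and for Muon in the training-loss analysis of \citet[Appendix B.5]{roy}. A single parameter for both variants is also used by \citet{peng}. Our contribution is the order of the argument: we estimate for one past gradient first and bring in the momentum weights last.

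\section{Preliminaries}
For integers $j\le k$, write $[j:k]\coloneqq\{j,\dots,k\}$. On $\mathbb{R}^{m\times n}$ we use the inner product $\bm{X}\bullet\bm{Y}\coloneqq\operatorname{tr}(\bm{X}^\top\bm{Y})$ and its norm $\|\cdot\|_\F$. We take $m\ge n$, as the constraint $\bm{O}^\top\bm{O}=\bm{I}_n$ in the algorithm requires. Every matrix satisfying this constraint has $\|\bm{O}\|_\F=\sqrt n$. Empty sums are zero, and $\E$ is the expectation over all samples.

\subsection{Nonconvex optimization problem and assumptions}
The objective is $f\coloneqq\frac1N\sum_{i=1}^N f_i$, where the losses $f_i\colon\mathbb{R}^{m\times n}\to\mathbb{R}$ are differentiable and possibly nonconvex. The hypotheses are those of \citet[Assumption 2.1]{nagashima}.

\begin{assum}\label{assum:1}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Each $f_i$ is bounded below, and $\nabla f_i$ is $L_i$-Lipschitz with respect to $\|\cdot\|_\F$.
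\item[\textup{(ii)}] There is $\sigma\ge0$ such that, at every $\bm{W}$, the stochastic gradient satisfies
\[
\E_\xi[\nabla f_\xi(\bm{W})]=\nabla f(\bm{W})
\quad\text{and}\quad
\E_\xi\big[\|\nabla f_\xi(\bm{W})-\nabla f(\bm{W})\|_\F^2\big]\le\sigma^2 .
\]
\end{enumerate}
\end{assum}

By (i), $f^\star\coloneqq\inf f$ is finite and $\nabla f$ is Lipschitz with constant $L\coloneqq\frac1N\sum_{i=1}^N L_i$. Integration along a segment gives the descent lemma \citep[Lemma 5.7]{beck}: for all $\bm{X}$ and $\bm{Y}$,
\begin{equation}\label{eq:descent}
f(\bm{Y})\le f(\bm{X})+\nabla f(\bm{X})\bullet(\bm{Y}-\bm{X})+\frac L2\|\bm{Y}-\bm{X}\|_\F^2 .
\end{equation}

\subsection{Muon optimizer}
\begin{algorithm}[H]
\caption{Muon}\label{alg:muon}
\begin{algorithmic}[1]
\REQUIRE $\bm{W}_0\in\mathbb{R}^{m\times n}$, $\beta\in[0,1)$, $\eta_t>0$, integers $b_t\ge1$ and $T\ge1$, $\bm{M}_{-1}\coloneqq\bm{0}$.
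\FOR{$t=0,\dots,T-1$}
\STATE $\bm{H}_t\coloneqq\frac1{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(\bm{W}_t)$
\STATE $\bm{M}_t\coloneqq\beta\bm{M}_{t-1}+(1-\beta)\bm{H}_t$
\STATE $\bm{C}_t\coloneqq\gamma\bm{M}_t+(1-\gamma)\bm{H}_t$, where $\gamma\coloneqq1$ without Nesterov and $\gamma\coloneqq\beta$ with Nesterov
\STATE Choose $\bm{O}_t\in\operatorname{argmin}\{\|\bm{O}-\bm{C}_t\|_\F\colon\bm{O}^\top\bm{O}=\bm{I}_n\}$
\STATE $\bm{W}_{t+1}\coloneqq\bm{W}_t-\eta_t\bm{O}_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inputs of Algorithm \ref{alg:muon} are deterministic, the $\xi_{t,i}$ are independent copies of $\xi$, and ties in Step 5 are broken by any measurable rule. Each $\bm{W}_t$ lies in a deterministic ball, so all expectations below are finite. Put
\[
\bm{G}_t\coloneqq\nabla f(\bm{W}_t)\quad\text{and}\quad e_t\coloneqq\|\bm{G}_t-\bm{H}_t\|_\F .
\]
Given the earlier batches, $\bm{H}_t-\bm{G}_t$ is the mean of $b_t$ independent centered matrices, each of variance at most $\sigma^2$. Hence, for $t\ge0$,
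\begin{equation}\label{eq:noise}
\E[e_t]\le\sqrt{\E[e_t^2]}\le\frac{\sigma}{\sqrt{b_t}} .
\end{equation}

\section{Convergence Analysis of the Muon Optimizer}
\subsection{Main result}
Write $S_T\coloneqq\sum_{t=0}^{T-1}\eta_t$. The following is Theorem 3.1 of \citet{nagashima}.

\begin{thm}\label{thm:1}
Under Assumption \ref{assum:1}, define
\begin{gather*}
C_1\coloneqq f(\bm{W}_0)-f^\star,\qquad
C_2\coloneqq\frac{nL}{2},\qquad
C_3\coloneqq2\sqrt n\,\E[\|\bm{M}_0-\nabla f(\bm{W}_0)\|_\F],\\
C_4\coloneqq2nL,\qquad
C_5=C_6\coloneqq2(1-\beta)\sigma\sqrt n .
\end{gather*}
For every $T\ge1$, Algorithm \ref{alg:muon} obeys the following bounds.
\begin{enumerate}
\item[\textup{(i)}] Without Nesterov momentum,
\begin{align*}
&\min_{t\in[0:T-1]}\E[\|\nabla f(\bm{W}_t)\|_\F]\\
&\quad\le\frac{C_1}{S_T}+\frac1{S_T}\sum_{t=0}^{T-1}\eta_t
\left\{C_2\eta_t+C_3\beta^t+C_4\sum_{i=1}^t\beta^i\eta_{t-i}
+C_5\sum_{i=0}^t\frac{\beta^i}{\sqrt{b_{t-i}}}\right\}.
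\end{align*}
\item[\textup{(ii)}] With Nesterov momentum,
\begin{align*}
&\min_{t\in[0:T-1]}\E[\|\nabla f(\bm{W}_t)\|_\F]\\
&\quad\le\frac{C_1}{S_T}+\frac1{S_T}\sum_{t=0}^{T-1}\eta_t
\left\{C_2\eta_t+C_3\beta^{t+1}+C_4\sum_{i=1}^t\beta^{i+1}\eta_{t-i}
+C_5\sum_{i=0}^t\frac{\beta^{i+1}}{\sqrt{b_{t-i}}}+\frac{C_6}{\sqrt{b_t}}\right\}.
\end{align*}
\end{enumerate}
\end{thm}

The original statement prints $C_3$ without an expectation, although $\bm{M}_0$ depends on the first batch. The expectation is what the original proof yields, and it changes nothing when $\bm{M}_0$ is deterministic. It cannot be dropped: Appendix \ref{app:c3} shows that both bounds can fail for a realized value of $\bm{M}_0$.

\subsection{Concrete convergence rate}
The constant, cosine-annealing, polynomial-decay, and diminishing learning rates studied by \citet{nagashima} are all nonincreasing, so one estimate covers them. It is proved in Appendix \ref{app:cor} and is not used in the proof of the theorem.

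\begin{cor}\label{cor:1}
If Assumption \ref{assum:1} holds and $(\eta_t)$ is nonincreasing, then both variants satisfy
\[
\min_{t\in[0:T-1]}\E[\|\nabla f(\bm{W}_t)\|_\F]
\le\frac1{S_T}\left\{C_1+\frac{\gamma C_3\eta_0}{1-\beta}
+\left(C_2+\frac{\gamma\beta C_4}{1-\beta}\right)\sum_{t=0}^{T-1}\eta_t^2
+2\sigma\sqrt n\sum_{t=0}^{T-1}\frac{\eta_t}{\sqrt{b_t}}\right\}.
\]
For fixed $\beta\in[0,1)$ and $c,\eta>0$, and batch sizes $b_t\ge c(t+1)$, the bound is $O(1/\sqrt T)$ when $\eta_t=\eta/\sqrt T$, and $O(\log T/\sqrt T)$ when $\eta_t=\eta/\sqrt{t+1}$.
\end{cor}

Corollary 3.1 of \citet{nagashima} also lists a rate of order $1/T$ for learning rates of order $1/T$. We do not claim that rate. It does not follow from Theorem \ref{thm:1}, because $S_T$ is then bounded and $C_1/S_T$ need not tend to zero.

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof}
We count the zero initial momentum as a gradient estimate made at time $-1$. Thus we set $\bm{H}_{-1}\coloneqq\bm{0}$, $\bm{W}_{-1}\coloneqq\bm{W}_0$, and $\eta_{-1}\coloneqq0$, so that $e_{-1}=\|\bm{G}_0\|_\F$.

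\begin{lemma}\label{lem:1}
Under Assumption \ref{assum:1}\textup{(i)}, for each $t\in[0:T-1]$ there is a matrix $\bm{D}_t$ with $\bm{C}_t\bullet\bm{D}_t\le0$ such that, for all $s\in[-1:t]$,
\begin{equation}\label{eq:one}
\|\bm{G}_t\|_\F\le\bm{G}_t\bullet\bm{O}_t+\bm{H}_s\bullet\bm{D}_t+2\sqrt n\,e_s+2nL\sum_{k=s}^{t-1}\eta_k .
\end{equation}
\end{lemma}

\begin{proof}
Take a thin singular value decomposition $\bm{G}_t=\bm{U}\bm{\Sigma}\bm{V}^\top$ with $\bm{\Sigma}\in\mathbb{R}^{n\times n}$, and put $\bm{Q}\coloneqq\bm{U}\bm{V}^\top$ and $\bm{D}_t\coloneqq\bm{Q}-\bm{O}_t$. Since $\bm{Q}$ is feasible in Step 5, we have $\|\bm{D}_t\|_\F\le2\sqrt n$ and
$2\,\bm{C}_t\bullet\bm{D}_t=\|\bm{O}_t-\bm{C}_t\|_\F^2-\|\bm{Q}-\bm{C}_t\|_\F^2\le0$. Also,
\[
\|\bm{G}_t\|_\F\le\operatorname{tr}\bm{\Sigma}=\bm{G}_t\bullet\bm{Q}
=\bm{G}_t\bullet\bm{O}_t+\bm{H}_s\bullet\bm{D}_t+(\bm{G}_t-\bm{H}_s)\bullet\bm{D}_t .
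\]
Apply the Cauchy--Schwarz inequality to the last term, using
\[
\|\bm{G}_t-\bm{H}_s\|_\F\le e_s+L\|\bm{W}_t-\bm{W}_s\|_\F\le e_s+L\sqrt n\sum_{k=s}^{t-1}\eta_k . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Steps 3 and 4 define the moving average
\[
\bm{C}_t=\gamma\beta^{t+1}\bm{H}_{-1}+\gamma(1-\beta)\sum_{i=0}^t\beta^i\bm{H}_{t-i}+(1-\gamma)\bm{H}_t .
\]
Its weights are nonnegative. Since $\beta^{t+1}+(1-\beta)\sum_{j=i}^t\beta^j=\beta^i$, they sum to $1$, and for $i\in[1:t]$ the indices $s\le t-i$ have total weight $\gamma\beta^i$.

Average \eqref{eq:one} over $s$ with these weights. The term $\bm{H}_s\bullet\bm{D}_t$ becomes $\bm{C}_t\bullet\bm{D}_t\le0$, and $\eta_{t-i}$ occurs exactly when $s\le t-i$. Therefore,
\begin{equation}\label{eq:avg}
\|\bm{G}_t\|_\F\le\bm{G}_t\bullet\bm{O}_t
+2\sqrt n\left\{\gamma\beta^{t+1}e_{-1}+\gamma(1-\beta)\sum_{i=0}^t\beta^ie_{t-i}+(1-\gamma)e_t\right\}
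+\gamma C_4\sum_{i=1}^t\beta^i\eta_{t-i}.
\end{equation}
Here $\eta_t\bm{G}_t\bullet\bm{O}_t\le f(\bm{W}_t)-f(\bm{W}_{t+1})+C_2\eta_t^2$ by \eqref{eq:descent}, and $2\sqrt n\,\beta e_{-1}=2\sqrt n\,\|\E[\bm{M}_0-\bm{G}_0]\|_\F\le C_3$ because $\E[\bm{M}_0]=(1-\beta)\bm{G}_0$. Multiply \eqref{eq:avg} by $\eta_t$, sum over $t$, and take expectations using \eqref{eq:noise}:
\begin{align*}
&\sum_{t=0}^{T-1}\eta_t\E[\|\bm{G}_t\|_\F]\\
&\quad\le C_1+\sum_{t=0}^{T-1}\eta_t\left\{C_2\eta_t+\gamma C_3\beta^t
+\gamma C_4\sum_{i=1}^t\beta^i\eta_{t-i}
+\gamma C_5\sum_{i=0}^t\frac{\beta^i}{\sqrt{b_{t-i}}}
+\frac{2(1-\gamma)\sigma\sqrt n}{\sqrt{b_t}}\right\}.
\end{align*}
The left side is at least $S_T\min_t\E[\|\bm{G}_t\|_\F]$. This is (i) for $\gamma=1$ and (ii) for $\gamma=\beta$.
\end{proof}

\section{Conclusion}
Both bounds of Nagashima and Iiduka follow from averaging \eqref{eq:one}. The terms with $C_3$, $C_5$, and $C_6$ bound the average error of the stored gradients at the times they were computed. The term with $C_4$ accounts for the average distance traveled since those times.

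The proof gives two extensions without further work. First, the left side of \eqref{eq:one}, and hence of the theorem, may use the larger nuclear norm $\operatorname{tr}\bm{\Sigma}$, with the same constants. Second, Lemma \ref{lem:1} does not use the rule that produces $\bm{C}_t$. If $\bm{C}_t=\sum_{s=-1}^tp_{t,s}\bm{H}_s$ is any convex combination with deterministic weights, the same averaging gives
\[
\sum_{t=0}^{T-1}\eta_t\E[\|\bm{G}_t\|_\F]
\le C_1+\sum_{t=0}^{T-1}\eta_t\left\{C_2\eta_t+\sum_{s=-1}^tp_{t,s}
\left(2\sqrt n\,\E[e_s]+C_4\sum_{k=s}^{t-1}\eta_k\right)\right\}.
\]
This includes time-varying momentum, sliding windows, and prescribed gradient delays.

\appendix

\section{Proof of Corollary \ref{cor:1}}\label{app:cor}
\begin{proof}
Since $\eta_t\le\eta_{t-i}$, any nonnegative sequence $(x_t)$ satisfies, for $j\in\{0,1\}$,
\[
\sum_{t=0}^{T-1}\eta_t\sum_{i=j}^t\beta^ix_{t-i}\le\frac{\beta^j}{1-\beta}\sum_{t=0}^{T-1}\eta_tx_t .
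\]
Use this in Theorem \ref{thm:1} with $(j,x_t)=(1,\eta_t)$ and $(j,x_t)=(0,b_t^{-1/2})$, together with $\sum_t\eta_t\beta^t\le\eta_0/(1-\beta)$. The coefficient of $\sum_t\eta_t/\sqrt{b_t}$ becomes $\gamma C_5/(1-\beta)+2(1-\gamma)\sigma\sqrt n=2\sigma\sqrt n$, which proves the bound.

For the rates, note that $C_3\le2\sqrt n(\|\bm{G}_0\|_\F+\sigma)$ and that both schedules have $\eta_0\le\eta$ and $S_T\ge\eta\sqrt T$. The sums $\sum_t\eta_t^2$ and $\sum_t\eta_t/\sqrt{b_t}$ are $O(1)$ for the first schedule and $O(\log T)$ for the second.
\end{proof}

\section{The expectation in $C_3$}\label{app:c3}
We show that Theorem \ref{thm:1} can fail with positive probability if $C_3$ is replaced by the random variable $2\sqrt n\,\|\bm{M}_0-\nabla f(\bm{W}_0)\|_\F$.

Let $m=n=1$, $N=101$, and $f_i(w)=w^2/2+z_iw$, where $z_1=200$ and $z_i=-2$ for $i\ge2$. With uniform sampling, Assumption \ref{assum:1} holds with $f(w)=w^2/2$, $L=1$, and $\sigma=20$. Take $W_0=1$, $\beta=200/201$, $T\ge3$, and
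\[
\eta_0=\eta_{T-1}=1,\qquad \eta_t=T^{-2}\ \ (1\le t\le T-2),\qquad b_0=1,\qquad b_t=T^2\ \ (t\ge1).
\]
With probability $100/101$ we have $M_0<0$. In both variants this gives $W_1=2$, and then $W_t\ge2-1/T$ for all $t\in[1:T-1]$. Thus $\E[|f'(W_t)|]>1$ for these $t$, and the left side of each bound equals $|f'(W_0)|=1$.

With probability $1/101$ we have $M_0=1=f'(W_0)$, so the random version of $C_3$ is zero. The other constants are $C_1=C_2=1/2$, $C_4=2$, and $C_5=C_6=40/201$. The intermediate learning rates sum to at most $1/T$. Hence, as $T\to\infty$, both $S_T$ and $\sum_t\eta_t^2$ tend to $2$, the sum $\sum_t\eta_t/\sqrt{b_t}$ tends to $1$, and
\begin{align*}
\sum_{t=0}^{T-1}\eta_t\sum_{i=1}^t\beta^i\eta_{t-i}&\le\beta^{T-1}+\frac{S_T}{T}\to0,\\
\sum_{t=0}^{T-1}\eta_t\sum_{i=0}^t\frac{\beta^i}{\sqrt{b_{t-i}}}&\le1+\frac1T+\beta^{T-1}+\frac{S_T}{(1-\beta)T}\to1 .
\end{align*}
On this event, the right sides of (i) and (ii) have upper limit at most $\frac12\left(\frac12+1+\frac{80}{201}\right)<0.95$. Both bounds therefore fail on it for all large $T$.

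\end{document}
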